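# Sketch-and-Solve Is Weighted Least Squares: Characterizing Regression with an $\ell_\infty$ Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x^*$ minimize $\|Ax-b\|_2$ for $A\in\mathbb R^{n\times d}$, and let $x'$ minimize $\|SAx-Sb\|_2$ for a random sketch $S\in\mathbb R^{m\times n}$. We ask which sketches give the guarantee
$$\|x'-x^*\|_\infty\le \frac{\epsilon}{\sqrt d}\,\|Ax^*-b\|_2\,\|A^\dagger\| ,$$
and the same bound in any fixed direction.

We answer this question, up to one logarithmic factor, for every sketch whose columns carry independent random signs. The guarantee holds on all inputs if and only if the columns keep nearly equal norms and small inner products *after any fixed $O(d+\log(n/\delta))$ of them are projected out*. Here $\delta$ is the failure probability. If these residual norms concentrate but are unequal, then $x'$ obeys the same bound around the solution of a deterministic *weighted* least-squares problem. No further independence and no subspace embedding property is assumed.

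As an application, we settle the case of the subsampled randomized Hadamard transform. With $O(\epsilon^{-2}d\log^3(n/\delta))$ rows it solves a weighted problem to the required accuracy. It solves the original problem only when $m$ also reaches $\Theta(d^{5/4}/\sqrt\epsilon)$, contrary to the bounds stated in [PSW17, SYYZ23]. One random permutation removes the extra term.

## 1 Introduction

Sketch-and-solve replaces a tall least-squares problem by the smaller problem $\min_x\|SAx-Sb\|_2$. If $S$ is a subspace embedding with distortion $\epsilon$ [Sar06], then $\|x'-x^*\|_2\lesssim\epsilon\|Ax^*-b\|_2\|A^\dagger\|$. To use a single coefficient or prediction, one wants this error to be spread over all directions. That is, for each fixed $a\in\mathbb R^d$, with high probability $SA$ should have full column rank and
$$|\langle a,x'-x^*\rangle|\le\frac{\epsilon}{\sqrt d}\,\|a\|_2\,\|Ax^*-b\|_2\,\|A^\dagger\|. \tag{1}$$

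Price, Song and Woodruff [PSW17] introduced this $\ell_\infty$ guarantee. They showed that it holds for Gaussian sketches and fails for some subspace embeddings. They also stated it for the subsampled randomized Hadamard transform (SRHT) with $\epsilon^{-2}d^{1+o(1)}$ rows when $n\le\mathrm{poly}(d)$.

Song, Ye, Yin and Zhang [SYYZ23] looked for the structural reason behind (1). They proposed that it holds for any randomly signed subspace embedding whose columns have nearly unit norms and small pairwise inner products. From this they derived a bound of $O(\epsilon^{-2}d\log^3(n/\delta))$ rows for the SRHT. However, their Lemma 3.1 applies a concentration bound for fixed vectors to a vector that depends on $S$, and we will see that the criterion is insufficient.

In this work we show that the two column conditions become both sufficient and necessary once they are imposed on *residual* columns.

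Call $S$ **sign-symmetric** if $SD$ has the same law as $S$ for every diagonal sign matrix $D$. Any random matrix becomes sign-symmetric when its columns are multiplied by independent signs. Throughout, $d\ge1$, $\delta\in(0,0.1)$, and
$$L:=\log(n/\delta),\qquad k:=\lceil 20(d+L)\rceil,\qquad \delta_0:=\delta n^{-14}.$$
We call $\eta$ **admissible** if $1/n\le\eta\le c/(L\sqrt d)$, where $c$ is a small absolute constant. Eq. (1) corresponds to $\eta L\approx\epsilon/\sqrt d$.

For $T\subseteq[n]$ and distinct $i,j\notin T$, define two **test problems**:
$$A=[\,(e_t)_{t\in T},\ e_i\,],\ \ b=e_j;\qquad\qquad A=\Big[\,(e_t)_{t\in T},\ \tfrac{e_i+e_j}{\sqrt2}\,\Big],\ \ b=\tfrac{e_i-e_j}{\sqrt2}.$$
Both have $x^*=0$ and $\|b\|_2=\|A^\dagger\|=1$. A matrix $S$ *passes* a test at level $\eta$ if $SA$ has full column rank and the last coordinate of $x'$ is at most $\eta$ in absolute value.

**Theorem 1.1 (Characterization).** *Let $S$ be sign-symmetric and $\eta$ admissible. Suppose $S$ passes each fixed test problem with $|T|\le k$ at level $\eta$, with probability at least $1-\delta_0$. Then for all fixed $a$, $b$ and $A\in\mathbb R^{n\times d}$ of full column rank, with probability at least $1-\delta$, the matrix $SA$ has full column rank and*
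$$|\langle a,x'-x^*\rangle|\lesssim\eta L\,\|a\|_2\,\|Ax^*-b\|_2\,\|A^\dagger\|.$$

The tests are themselves regression problems, so passing them is also necessary. The factor $L$ cannot be removed in general (Remark 4.2).

Our second theorem describes what a sketch computes even when it fails the second test. Let $\Pi_T$ be the projection onto the span of the columns $S_t$, $t\in T$. The **residual Gram matrix** is
$$\Gamma_T(i,j):=\langle (I-\Pi_T)S_i,\ (I-\Pi_T)S_j\rangle,\qquad i,j\notin T .$$

**Definition 1.2 (Residual incoherence).** A random matrix $S$ is *$\eta$-residually incoherent* if there are deterministic numbers $\gamma_T(i)\in[1/2,2]$ with the following property. For each fixed $T$ with $|T|\le k$, with probability at least $1-\delta_0$, the columns in $T$ are linearly independent and
$$|\Gamma_T(i,j)-\gamma_T(i)\mathbf 1_{i=j}|\le\eta\qquad\text{for all } i,j\notin T.$$
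Its *imbalance* is $\beta:=\max_{T,i,j}|\gamma_T(i)-\gamma_T(j)|$.

The column assumption of [SYYZ23] is the case $T=\emptyset$, $\gamma=1$.

**Theorem 1.3 (Sketch-and-solve is weighted least squares).** *Let $S$ be sign-symmetric and $\eta$-residually incoherent, with $\eta$ admissible. Let $A$ have $n$ rows and let $\lambda\ge0$. Suppose $A^\top A+\lambda I$ is invertible and $\operatorname{tr}[A^\top A(A^\top A+\lambda I)^{-1}]\le d$.*

*There are weights $w\in[1/2,2]^n$, depending only on $A$, $\lambda$ and the numbers $\gamma_T(i)$, with $\max_{i,j}|w_i-w_j|\le\beta+O(\eta)$, such that the following holds. Put $W=\operatorname{diag}(w)$ and*
$$H=A^\top WA+\lambda I,\quad H'=A^\top S^\top SA+\lambda I,\quad x_w=H^{-1}A^\top Wb,\quad x'=H'^{-1}A^\top S^\top Sb.$$
*For all fixed $a,a',b$, with probability at least $1-\delta$, the matrix $H'$ is invertible and*
$$|\langle a,x'-x_w\rangle|\lesssim\eta L\,\|H^{-1/2}a\|_2\,\|W^{1/2}(Ax_w-b)\|_2, \tag{2}$$
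$$|a^\top(H'^{-1}-H^{-1})a'|\lesssim\eta L\,\|H^{-1/2}a\|_2\,\|H^{-1/2}a'\|_2. \tag{3}$$

Thus the theorem covers ridge regression, with $d$ the statistical dimension. Eq. (3) controls each coordinate of a sketched Newton step.

We apply it to the SRHT and to the subsampled randomized circulant transform (SRCT) of [SYYZ23].

**Theorem 1.4 (Fast transforms).** *There are absolute constants $C,c'>0$ such that the following holds. Let $\epsilon\in(0,1)$ and $C\epsilon^{-2}dL^3\le m\le n$. Fix $a$, $b$ and $A\in\mathbb R^{n\times d}$ of full column rank. Each statement holds with probability at least $1-\delta$.*

1. *The SRHT satisfies (1) with $x_w$ in place of $x^*$ on the left side. The weights $w$ are deterministic and differ from one another by $O(d^2/m^2+\sqrt{L/m})$.*
2. *If $m\ge Cd^{5/4}/\sqrt\epsilon$, the SRHT satisfies (1). If $m\le c'd^{5/4}/\sqrt\epsilon$, it violates (1) on an explicit test problem with $d$ columns.*
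3. *The SRHT with randomly permuted columns satisfies (1). So does the SRCT, provided $n\ge m^4$.*

All three sketches are applied in time $O(nd\log n)$. The row count in part 3 is optimal up to logarithmic factors, since $\Omega(\min\{n,d/\epsilon^2\})$ rows are necessary [PSW17, Theorem 4]. For constant $\epsilon$ and $n\approx d^3$, part 2 contradicts [PSW17, Theorem 1] and [SYYZ23, Theorem 1.1]. Parts 1 and 3 repair those statements.

**Remark 1.5 (Earlier work).** Krahmer and Ward [KW11] showed that random signs turn norm preservation on sparse vectors into norm preservation on any fixed vector. Theorem 1.1 is an analogue for regression error. Recent optimal subspace embeddings [Hei26, Yan26] and sharp residual formulas [EW26] concern $\ell_2$ error and do not give (1).

Inversion bias of sketches is studied in [DLDM21]. Asymptotic equivalents with one scalar weight are known for i.i.d. and asymptotically free sketches [DL19, LPJ+24]. For Hadamard matrices, that freeness is obtained with a random permutation [AF14]. Diagonal equivalents appear asymptotically for permutation-invariant matrices [ACD+21]. Theorem 1.3 is non-asymptotic, holds in each fixed direction, and requires no permutation.

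Two of our steps adapt classical ideas. Lemma 3.1 uses the Hardy–Littlewood majorant principle for even moments [HL35]. Lemma 3.4 is in the spirit of the coherent potential approximation [Sov67].

**Roadmap.** Section 2 collects notation and tools. Section 3 proves the core lemma, connects it to residual columns, and analyzes the fast transforms. Section 4 proves the three theorems, and Section 5 concludes.

## 2 Preliminary

We write $\|\cdot\|$ for the spectral norm, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$, and $f\lesssim g$ for $f=O(g)$ with an absolute constant. The matrix $\Phi_T$ consists of the columns of $\Phi$ indexed by $T$, and $P_T$ is the coordinate projection onto $T$. From now on, $D=\operatorname{diag}(\sigma)$ has independent uniform signs, independent of everything else.

For $\ell\in[0,1]^n$, the notation $T\sim\ell$ means that each $i$ belongs to $T$ independently with probability $\ell_i$. We sometimes apply a lemma with $O(\eta)$ in place of $\eta$. This only shrinks the constant $c$ in the theorems. Admissibility forces $n\ge1/c$, so $n$ is large.

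### 2.1 Residual Gram matrices

Fix a matrix $\Phi$, and define $\Gamma_T$ from its columns. For any $T$ and distinct $i,j$, put
$$g_i(T):=\Gamma_{T\setminus\{i\}}(i,i),\qquad \begin{pmatrix}\alpha&\mu\\ \mu&\alpha'\end{pmatrix}:=\text{the }\{i,j\}\text{ block of }\Gamma_{T\setminus\{i,j\}} .$$
In the next two facts, the columns indexed by $T\cup\{i,j\}$ are linearly independent.

**Fact 2.1.**

- (a) For $v$ supported outside $T$, we have $v^\top\Gamma_Tv=\min_x\|\Phi v-\Phi_Tx\|_2^2$.
- (b) $g_i(T\setminus\{j\})=\alpha$ and $g_i(T\cup\{j\})=\alpha-\mu^2/\alpha'$.
- (c) For $i,j\notin T$, the last coordinate of $x'$ is $\mu/\alpha$ in the first test problem and $(\alpha-\alpha')/(\alpha+\alpha'+2\mu)$ in the second.

All three follow by orthogonal projection.

**Fact 2.2.** Let $G=\Phi^\top\Phi$, $M=G-I$ and $R_T:=(I+MP_T)^{-1}M$. Block inversion gives
$$R_T=\begin{pmatrix}I-G_{TT}^{-1}&G_{TT}^{-1}G_{TT^c}\\ G_{T^cT}G_{TT}^{-1}&\Gamma_T-I\end{pmatrix}.$$
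Hence $R_T(i,i)$ equals $g_i-1$ if $i\notin T$, and $1-1/g_i$ if $i\in T$. The entry $R_T(i,j)$ equals
$$\mu,\qquad \mu/\alpha,\qquad\mu/\alpha',\qquad\mu/(\alpha\alpha'-\mu^2)$$
when $T\cap\{i,j\}$ is $\emptyset$, $\{i\}$, $\{j\}$, $\{i,j\}$, respectively. In particular, row $i$ of $R_{T\cup\{i\}}$ is row $i$ of $R_{T\setminus\{i\}}$ divided by $g_i$.

### 2.2 Sketching matrices

**Definition 2.3 (SRHT).** Identify $[n]$ with $\mathbb F_2^{\log_2n}$, and let $\chi_j(y)=(-1)^{\langle j,y\rangle}$. Draw $y_1,\dots,y_m$ independently and uniformly. The SRHT is $S=\Phi D$ with $\Phi_{r,j}=\chi_j(y_r)/\sqrt m$. The *permuted SRHT* also applies an independent uniform permutation to the columns.

Sampling the rows without replacement changes this law by at most $m^2/n$ in total variation.

**Definition 2.4 (SRCT).** Identify $[n]$ with $\mathbb Z_n$. Draw independent uniform signs $(\zeta_s)_{s\in\mathbb Z_n}$ and independent uniform $y_1,\dots,y_m\in\mathbb Z_n$. The SRCT is $S=\Phi D$ with $\Phi_{r,j}=\zeta_{j-y_r}/\sqrt m$.

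These sketches are sign-symmetric. Column signs do not affect Definition 1.2, so we may verify it for $\Phi$.

### 2.3 Probability tools

Besides the Chernoff, Azuma–Hoeffding and Efron–Stein inequalities, we use the following results.

**Lemma 2.5 (Hypercontractivity, [OD14, Theorem 9.21]).** *A polynomial $f$ of degree $t$ in independent signs satisfies $\|f\|_{L^q}\le q^{t/2}\|f\|_{L^2}$ for $q\ge2$.*

**Lemma 2.6 ([BBLM05, Theorem 2]).** *Let $f$ be a function of independent variables $y=(y_1,\dots,y_m)$. Let $f^{(r)}$ be its value after resampling $y_r$, and let $V=\sum_r\mathbb E[(f-f^{(r)})^2\mid y]$. Then $\|f-\mathbb Ef\|_{L^q}\lesssim\sqrt q\,\|\sqrt V\|_{L^q}$ for $q\ge2$.*

**Lemma 2.7 (Matrix Chernoff, [Tro12]).** *Let $\xi_1,\dots,\xi_m\in\{\pm1\}^s$ be i.i.d. with $\mathbb E\xi_r\xi_r^\top=I$. Then $\Pr[\|\frac1m\sum_r\xi_r\xi_r^\top-I\|>0.01]\le2s\,e^{-\Omega(m/s)}$.*

**Lemma 2.8 (Hanson–Wright, [RV13]).** *Let $z\in[-2,2]^m$ have independent centered entries, and let $Q$ be a fixed orthogonal projection. For $1\le p\le m$, we have $|z^\top Qz-\mathbb Ez^\top Qz|\lesssim\sqrt{mp}$ with probability at least $1-e^{-p}$.*

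## 3 $\ell_\infty$ guarantee via residual incoherence

Let $P$ be the projection onto the range of $A$ and let $M=S^\top S-I$. The regression error is a bilinear form in $(I+MP)^{-1}M$. We bound it by two replacements. Random signs let us replace $P$ by its diagonal, which consists of the leverage scores. We then replace that diagonal by a random coordinate projection, for which Fact 2.2 gives explicit formulas. Throughout this section, $\eta$ is admissible.

**Lemma 3.1 (Core lemma).** *Let $M$ and $P$ be fixed, with $0\preceq P\preceq I$ and $\operatorname{tr}P\le2d$. Let $\Delta$ be the diagonal part of $P$. Suppose that*
$$(I+M\Delta)Y=M\quad\text{for some }Y\text{ with }\max_{i,j}|Y_{ij}|\le\eta .$$
*Put $\hat M=DMD$. For fixed unit vectors $u,v$, with probability at least $1-\delta/4$, the matrix $I+\hat MP$ is invertible and*
$$|u^\top(I+\hat MP)^{-1}\hat Mv|\lesssim\eta L.$$

*Proof.* Let $\hat Y=DYD$ and $X=P-\Delta$. Then $X$ has zero diagonal, $\|X\|\le1$ and $\|X\|_F^2\le2d$. Since $D$ commutes with $\Delta$, we have $(I+\hat M\Delta)\hat Y=\hat M$. Therefore
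$$(I+\hat M\Delta)(I-\hat Y\Delta)=I,\qquad I+\hat MP=(I+\hat M\Delta)(I+\hat YX).$$
So if $I+\hat YX$ is invertible, then so is $I+\hat MP$, and
$$(I+\hat MP)^{-1}\hat M=(I+\hat YX)^{-1}\hat Y. \tag{4}$$

Consider one term of the Neumann series:
$$F_t:=u^\top(\hat YX)^t\hat Yv=\sum u_{i_0}\sigma_{i_0}\,Y_{i_0j_1}\,\sigma_{j_1}X_{j_1i_1}\sigma_{i_1}\,Y_{i_1j_2}\cdots Y_{i_tj_{t+1}}\,\sigma_{j_{t+1}}v_{j_{t+1}}.$$
Replace every entry of $Y$ by $\eta$, and every other coefficient by its absolute value. The sum then factors as $\eta^{t+1}Z_uZ_vQ^t$, where
$$Z_u=\sum_i|u_i|\sigma_i,\qquad Z_v=\sum_i|v_i|\sigma_i,\qquad Q=\sum_{i\ne j}|X_{ij}|\sigma_i\sigma_j .$$
Because $X$ has zero diagonal, $\|Q\|_{L^2}^2=2\|X\|_F^2\le4d$. For even $q$ and $s=(t+1)q$,
$$\begin{aligned}\|F_t\|_{L^q}&\le\eta^{t+1}\|Z_uZ_vQ^t\|_{L^q}\\&\le\eta^{t+1}\|Z_u\|_{L^{2s}}\|Z_v\|_{L^{2s}}\|Q\|_{L^s}^t\\&\le2\eta s\,(2\eta s\sqrt d)^t,\end{aligned}$$
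where the first step holds because every monomial in $\sigma$ has expectation $0$ or $1$, the second is Hölder's inequality, and the third is Lemma 2.5.

Let $K=\lceil5L\rceil$. For $t<K$, choose $q=2\lceil K/(2t+2)\rceil$, so that $K\le s\le3K$. By Markov's inequality, $|F_t|\le e^{t+1}\|F_t\|_{L^q}$ except with probability $e^{-s}\le e^{-K}$. By admissibility, this gives
$$|F_t|\le17\eta K\cdot4^{-t}. \tag{5}$$
Take a union bound over $t<K$ and over the pairs $(u,v)$ and $(e_i,e_j)$. The failure probability is at most $(n^2+1)Ke^{-K}\le\delta/4$.

On this event, (5) with $t=K-1$ gives $\|(\hat YX)^K\|\le n4^{-K}\le n^{-5}$. Hence $I+\hat YX$ is invertible, and
$$(I+\hat YX)^{-1}\hat Y=\big(I-(-\hat YX)^K\big)^{-1}\sum_{t<K}(-\hat YX)^t\hat Y .$$
By (5), the sum has $(u,v)$ form $O(\eta K)$ and spectral norm $O(n\eta K)$. The factor in front is within $2n^{-5}$ of $I$. Together with (4), this proves the lemma. ∎

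### 3.1 Concentration of residual column norms

In this subsection and the next, $\Phi$ is a fixed matrix and $T\sim\ell$, where $\sum_i\ell_i\le2d$.

**Definition 3.2.** A set $T$ is *$\eta$-regular* if $|T|\le k$ and the following holds for all $i\ne j$: the columns indexed by $T\cup\{i,j\}$ are linearly independent, and $|\mu|\le\eta\sqrt{\alpha\alpha'}$.

**Lemma 3.3.** *Suppose $T$ is $\eta$-regular with probability at least $1-n^{-10}$. Let $\omega_i>0$ be a median of $g_i(T)$, and let $h_i(T)$ be $\log(g_i(T)/\omega_i)$ clipped to $[-1,1]$. Then*
$$\Pr[\max_i|h_i|=1]\le n^{-7},\qquad\mathbb E\,h_i^2\le\eta^2\ \text{ for all }i .$$

*Proof.* By Fact 2.1(b), adding or removing one element of a regular set changes $\log g_i$ by at most $2\eta^2$.

Let $T'$ be an independent copy of $T$. For $0\le t\le n$, let $T^{(t)}$ agree with $T$ on $[t]$ and with $T'$ elsewhere. Each $T^{(t)}$ has the law of $T$. If all of them are regular, then
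$$|\log g_i(T)-\log g_i(T')|\le2k\cdot2\eta^2<1.$$
Independently of $T$, each of the events $g_i(T')\le\omega_i$ and $g_i(T')\ge\omega_i$ has probability at least $1/2$. Thus $\Pr[|h_i|=1]\le4(n+1)n^{-10}$. A union bound gives the first claim.

For the second claim,
$$\begin{aligned}\operatorname{Var}h_i&\le\sum_t\ell_t(1-\ell_t)\,\mathbb E\big(h_i(T\cup\{t\})-h_i(T\setminus\{t\})\big)^2\\&\le2d\,(4\eta^4+4n^{-10})\\&\le\eta^2/2,\end{aligned}$$
where the first step is the Efron–Stein inequality, the second separates regular from irregular $T$, and the third uses admissibility. Zero is a median of $h_i$, so $(\mathbb Eh_i)^2\le\operatorname{Var}h_i$. ∎

### 3.2 From random coordinate sets to leverage scores

**Lemma 3.4.** *In the setting of Lemma 3.3, let $w$ satisfy $|\log(w_i/\omega_i)|\le\eta$ for all $i$. Put*
$$M=W^{-1/2}\Phi^\top\Phi W^{-1/2}-I,\qquad\Delta=\operatorname{diag}(\ell).$$
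*Then $(I+M\Delta)Y=M$ for some $Y$ with $\max_{i,j}|Y_{ij}|\lesssim\eta$.*

*Proof.* Let $\mathcal G$ be the family of regular sets with $\max_i|h_i|<1$. Then $\pi:=\Pr[T\notin\mathcal G]\le2n^{-7}$.

Replace $\Phi$ by $\Phi W^{-1/2}$. This preserves regularity and divides $g_i$ by $w_i$. On $\mathcal G$ we now have $g_i\in[1/3,3]$, and Lemma 3.3 gives
$$\mathbb E[\mathbf 1_{\mathcal G}\,(g_i-1)^2]\lesssim\eta^2. \tag{6}$$
By Facts 2.1(b) and 2.2, every $T\in\mathcal G$ satisfies
$$|R_T(i,j)|\lesssim\eta\ \ (i\ne j),\qquad|R_T(i,i)|\lesssim|g_i-1| . \tag{7}$$
So all entries of $N:=\mathbb E[\mathbf 1_{\mathcal G}R_T]$ are $O(\eta)$. Averaging the identity $(I+MP_T)R_T=M$ over $\mathcal G$ gives
$$(I+M\Delta)N=M(I-Z),\qquad Z:=\pi I+\mathbb E[\mathbf 1_{\mathcal G}(P_T-\Delta)R_T]. \tag{8}$$

We show that $Z$ is small. Fix $t,j$, and let $f(T)=R_T(t,j)$ on $\mathcal G$ and $f(T)=0$ elsewhere. Then
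$$\mathbb E[(\mathbf 1_{t\in T}-\ell_t)f(T)]=\ell_t(1-\ell_t)\,\mathbb E[f(T\cup\{t\})-f(T\setminus\{t\})].$$

If both sets lie in $\mathcal G$, the difference equals $(1/g_t-1)R_{T\setminus\{t\}}(t,j)$ by Fact 2.2. By (7), this is $O(|g_t-1|(\eta+|g_t-1|))$. By (6), these outcomes contribute $O(\ell_t\eta^2)$.

The other outcomes contribute $O(\pi)$. Indeed, $|f|\lesssim1$, and both $\ell_t\Pr[T\cup\{t\}\notin\mathcal G]$ and $(1-\ell_t)\Pr[T\setminus\{t\}\notin\mathcal G]$ are at most $\pi$.

Hence every column of $Z$ has $\ell_1$ norm $O(d\eta^2+n\pi)\le1/2$. So $I-Z$ is invertible, and the columns of its inverse have $\ell_1$ norm at most $2$. By (8), the matrix $Y=N(I-Z)^{-1}$ has the required properties. ∎

### 3.3 Residual incoherence of SRHT

**Lemma 3.5.** *Let $CdL^3\le m\le n$. The SRHT is $O(\sqrt{L/m})$-residually incoherent with $\gamma_T(j)=\mathbb E\,\Gamma_T(j,j)$, even with $\delta_0/2$ in place of $\delta_0$. Moreover, for $s=|T|\le k$,*
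$$\gamma_T(j)=1-\frac sm+\frac{s(s-1)}{m^2}-\theta_{T,j}\,\frac{s(s-1)+N_j}{m^2}+O(n^{-5}), \tag{9}$$
*where $\theta_{T,j}\in[0.98,1.02]$ and $N_j:=\#\{(t_1,t_2,t_3)\in T^3:t_1+t_2+t_3=j\}\le s^2$.*

*Proof.* Let $p=\lceil20L\rceil$. Define
$$\xi(y)=(\chi_t(y))_{t\in T},\qquad B=\Phi_T^\top\Phi_T=I+\Theta,\qquad z_j=\Phi_T^\top\Phi_j,\qquad\mathcal E=\{\|\Theta\|\le0.01\}.$$
Since $m/k\gtrsim CL^2$, Lemma 2.7 gives $\Pr[\mathcal E^c]\le e^{-C'L^2}$, where $C'$ grows with $C$. All quantities below are bounded by $n^{O(1)}$. So in every $L^q$ norm with $q\le2p$, the outcomes where $\mathcal E$ fails, before or after resampling a row, contribute $O(n^{-5})$.

For $j\notin T$, let
$$x_j=\mathbf 1_{\mathcal E}B^{-1}z_j,\qquad\operatorname{res}(y;x)=\chi_j(y)-\langle\xi(y),x\rangle,\qquad\rho_j=\max_y|\operatorname{res}(y;x_j)| .$$
Translating all $y_r$ by a common $y_0$ multiplies each column $\Phi_j$ by $\chi_j(y_0)$. This preserves both the law of the sample and the event $\mathcal E$. Averaging over $y_0$ gives
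$$\mathbb Ex_j=0,\qquad\mathbb E\,\Gamma_T(i,j)=0\quad(i\ne j). \tag{10}$$

**Step 1: the residuals are bounded.** Resample $y_r$ to $\tilde y$, which changes $(B,x_j,\rho_j)$ to $(\tilde B,\tilde x_j,\tilde\rho_j)$. Suppose $\mathcal E$ holds before and after. The normal equations give
$$m\tilde B(\tilde x_j-x_j)=\xi(\tilde y)\operatorname{res}(\tilde y;x_j)-\xi(y_r)\operatorname{res}(y_r;x_j),$$
$$mB(\tilde x_j-x_j)=\xi(\tilde y)\operatorname{res}(\tilde y;\tilde x_j)-\xi(y_r)\operatorname{res}(y_r;\tilde x_j).$$
The first identity gives $\|\tilde x_j-x_j\|_2\le4\sqrt s\,\rho_j/m$, and hence $\tilde\rho_j\le2\rho_j$.

Fix a vector $u$ and apply Lemma 2.6 to $\langle u,x_j\rangle$. By the second identity, these outcomes contribute to $V$ at most
$$\frac{8\rho_j^2}{m^2}\Big(\sum_r\langle B^{-1}u,\xi(y_r)\rangle^2+m\,\mathbb E_{\tilde y}\langle B^{-1}u,\xi(\tilde y)\rangle^2\Big)=\frac{8\rho_j^2}{m}\,u^\top(B^{-1}+B^{-2})u\lesssim\frac{\rho_j^2\|u\|_2^2}{m}.$$
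Take $u=\xi(y)$ and use (10). Maximizing over the $n$ values of $y$ costs a factor $n^{1/(2p)}\le e$, so
$$\|\rho_j\|_{L^{2p}}\le2+O\big(\sqrt{ps/m}\big)\,\|\rho_j\|_{L^{2p}} .$$
Since $ps/m$ is small, $\|\rho_j\|_{L^{2p}}\le4$.

**Step 2: concentration.** Let $v$ be $e_i$ or $e_i\pm e_j$. By Fact 2.1(a), $v^\top\Gamma_Tv$ is the minimum of an average of squared residuals. Suppose $\mathcal E$ holds before and after resampling a row. Evaluating each objective at the other's minimizer shows that this minimum changes by at most $4(\rho_i+\rho_j)^2/m$. Lemma 2.6 and Step 1 give
$$\|v^\top\Gamma_Tv-\mathbb E\,v^\top\Gamma_Tv\|_{L^p}\lesssim\sqrt{p/m}.$$
Markov's inequality, polarization, (10) and a union bound give the entrywise estimate in Definition 1.2. The failure probability is at most $3n^2e^{-p}+\Pr[\mathcal E^c]\le\delta_0/2$.

**Step 3: the mean.** On $\mathcal E$ we have $B^{-1}=I-\Theta+\Theta B^{-1}\Theta$, so
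$$\Gamma_T(j,j)=1-\|z_j\|_2^2+z_j^\top\Theta z_j-(\Theta z_j)^\top B^{-1}(\Theta z_j).$$
Here $z_j$ and $\Theta$ are sample averages of the centered variables $\chi_j(y)\xi(y)$ and $\xi(y)\xi(y)^\top-I$. Since $\|\xi(y)\|_2^2=s$,
$$\mathbb E\|z_j\|_2^2=\frac sm,\qquad\mathbb E\,z_j^\top\Theta z_j=\frac{s(s-1)}{m^2}.$$

Expand $\mathbb E\,z_j^\top\Theta\Theta z_j$ over four row indices $r_1,\dots,r_4$. A term vanishes if some index occurs only once. The remaining patterns are as follows.

- If $r_1=r_4\ne r_2=r_3$, the term is $s(s-1)$, because $\mathbb E(\xi\xi^\top-I)^2=(s-1)I$.
- If $r_1=r_2\ne r_3=r_4$, the term is $\|(s-1)\mathbb E\chi_j\xi\|_2^2=0$.
- If $r_1=r_3\ne r_2=r_4$, put $\kappa=\sum_{t\in T}\chi_t(y+y')$ for independent uniform $y,y'$. The term is $\mathbb E[\chi_j(y+y')(\kappa^3-(2s-1)\kappa)]=N_j$, because $j\notin T$.
- If all indices are equal, the term is $s(s-1)^2$.

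Therefore
$$\mathbb E\|\Theta z_j\|_2^2=\frac{(m-1)\big(s(s-1)+N_j\big)+s(s-1)^2}{m^3}.$$
On $\mathcal E$, the eigenvalues of $B^{-1}$ lie in $[1/1.01,\,1/0.99]$. As $s/m$ is small, (9) follows. In particular, $\gamma_T(j)\in[1/2,1]$. ∎

### 3.4 Residual incoherence of permuted SRHT and SRCT

**Lemma 3.6.** *Let $CdL^3\le m\le n$. The permuted SRHT is $O(\sqrt{L/m})$-residually incoherent with imbalance $0$. So is the SRCT, if $n\ge m^4$.*

*Proof.* **Permuted SRHT.** Let $\eta=\Theta(\sqrt{L/m})$ and $\gamma$ be as in Lemma 3.5. For $|T|<k$ and distinct $i,t\notin T$, Fact 2.1(b) gives
$$0\le\gamma_T(i)-\gamma_{T\cup\{t\}}(i)\le3\eta^2+\delta_0\lesssim\eta^2.$$
So exchanging one element of $T$ changes $\gamma_T(i)$ by $O(\eta^2)$.

Let $T$ be a uniform $s$-subset of $[n]\setminus\{i\}$, and expose its elements one at a time. By Azuma's inequality, $\gamma_T(i)$ is within $O(\eta^2\sqrt{kL})\le\eta$ of its mean, except with probability $e^{-20L}$.

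Translating all column indices by a fixed element only changes the signs of rows of $\Phi$. So this mean is a number $\bar\gamma_s$ that does not depend on $i$. After a random permutation, any fixed pair $(T,i)$ becomes uniformly distributed. A union bound over $i$ and Lemma 3.5 show that Definition 1.2 holds with the numbers $\bar\gamma_{|T|}$.

**SRCT.** Fix $T$ and distinct $i,j\notin T$, and let $J=T\cup\{i,j\}$. On these columns, row $r$ uses the signs indexed by $J-y_r$. Say that two rows *clash* if their index sets meet.

The number of rows that clash with an earlier row is stochastically dominated by a binomial variable of mean $m^2|J|^2/n\le1$. The same holds for clashes with a later row. So, except with probability $e^{-20L}$, only $O(L)$ rows take part in a clash. Condition on such $y_1,\dots,y_m$.

Let $\Phi^0$ consist of the other $m-O(L)$ rows, restricted to $J$. Its entries are independent, and they are independent of the clashing rows restricted to $J$. The following statements hold for $v\in\{e_i,e_i\pm e_j\}$, except with probability $O(e^{-20L})$.

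First, by Lemma 2.7, $\Phi^0_T$ has smallest singular value at least $1/2$. Hence the minimizer $x^0$ of $\|\Phi^0v-\Phi^0_Tx\|_2$ has norm $O(1)$.

Second, by Lemma 2.8 applied conditionally on $\Phi_T^0$,
$$\|\Phi^0v-\Phi^0_Tx^0\|_2^2=(1-|T|/m)\|v\|_2^2+O(\sqrt{L/m}).$$

Third, each clashing row has independent entries and is independent of $x^0$. By Hoeffding's inequality, its squared residual at $x^0$ is $O(L/m)$.

Restoring the clashing rows therefore increases the minimum in Fact 2.1(a) by $O(L^2/m)\lesssim\sqrt{L/m}$. Polarization and a union bound over $i,j$ give Definition 1.2 with $\gamma_T(i)=1-|T|/m$. ∎

## 4 Put things together

For positive weights $w$, let $H=A^\top WA+\lambda I$, and define
$$U=W^{1/2}AH^{-1/2},\qquad P=UU^\top,\qquad\ell(w)=(P_{ii})_{i\in[n]}.$$
Then $0\preceq P\preceq I$.

**Lemma 4.1.** *Suppose a fixed matrix $\Phi$ and weights $w$ satisfy the hypotheses of Lemma 3.4 with $\ell=\ell(w)$. Then for $S=\Phi D$, with probability at least $1-\delta/2$, the matrix $H'$ is invertible and (2) and (3) hold.*

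*Proof.* Let $\hat M=W^{-1/2}S^\top SW^{-1/2}-I$ and $R=(I+\hat MP)^{-1}\hat M$. By Lemma 3.4, we may apply Lemma 3.1 to $R$.

We have $H'=H^{1/2}(I+U^\top\hat MU)H^{1/2}$, which is invertible whenever $I+\hat MP$ is. Put $v=W^{1/2}(b-Ax_w)$. Then
$$\begin{aligned}x'-x_w&=H'^{-1}A^\top(S^\top S-W)(b-Ax_w)\\&=H^{-1/2}(I+U^\top\hat MU)^{-1}U^\top\hat Mv\\&=H^{-1/2}U^\top Rv,\end{aligned}$$
where the first step uses $A^\top W(b-Ax_w)=\lambda x_w$, the second substitutes the definitions, and the third uses $(I+U^\top\hat MU)^{-1}U^\top=U^\top(I+\hat MP)^{-1}$. In the same way,
$$H'^{-1}-H^{-1}=-H^{-1/2}U^\top RUH^{-1/2}.$$
The vectors $UH^{-1/2}a$, $UH^{-1/2}a'$ and $v$ do not depend on $D$. Since $\|U\|\le1$, two applications of Lemma 3.1 finish the proof. ∎

In the next two proofs, write $S=\Phi D$, where $\Phi$ is a copy of $S$. This is valid by sign symmetry. For $T\sim\ell$ with $\sum_i\ell_i\le2d$, the Chernoff bound gives $\Pr[|T|>k]\le2^{-k}\le n^{-13}$.

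**Proof of Theorem 1.1.** Take $\lambda=0$, and let $\ell$ be the leverage scores of $A$. Call a pair $(\Phi,T)$ *good* if $|T|\le k$ and, for all $i\ne j$, $\Phi$ passes both tests built on $T\setminus\{i,j\}$, $i$ and $j$.

For each $T$ there are at most $2n^2$ such tests. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ the matrix $\Phi$ satisfies
$$\Pr_{T\sim\ell}[(\Phi,T)\text{ is not good}]\le4n^{-12}+n^{-13}\le n^{-10}. \tag{11}$$
Fix such a $\Phi$. For a good pair, Fact 2.1(c) gives
$$|\mu|\le\eta\min\{\alpha,\alpha'\},\qquad|\alpha-\alpha'|\le\eta(\alpha+\alpha'+2\mu).$$
(The formulas in Fact 2.1(c) need only the full-rank conditions in the tests.) So $T$ is $\eta$-regular. By Fact 2.1(b), also $|\log(g_i/g_j)|\lesssim\eta$ for all $i,j$.

By Lemma 3.3, $\Pr[|h_i|>2\eta]\le1/4$. So for each $i$, some good $T$ has $|h_i|,|h_1|\le2\eta$. It follows that $|\log(\omega_i/\omega_1)|\lesssim\eta$.

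Now take $W=\omega_1I$. Then $\ell(w)=\ell$ and $x_w=x^*$. Apply Lemma 4.1 with $O(\eta)$ in place of $\eta$. The factor $\omega_1$ cancels in (2), which gives the theorem. ∎

**Proof of Theorem 1.3.** Set $\gamma_T(i)=1$ when $|T|>k$. The map
$$w\ \longmapsto\ \big(\mathbb E_{T\sim\ell(w)}\,\gamma_{T\setminus\{i\}}(i)\big)_{i\in[n]}$$
is continuous from $[1/2,2]^n$ to itself. Let $w$ be a fixed point, which exists by Brouwer's theorem, and put $\ell=\ell(w)$. Since $W\preceq2I$, we have $\sum_i\ell_i\le2d$.

Now call $(\Phi,T)$ *good* if $|T|\le k$ and the event in Definition 1.2 holds for every set $T\setminus\{i,j\}$, with $i=j$ allowed. As before, (11) holds with probability at least $1-\delta/2$. Fix such a $\Phi$.

For a good pair, $T$ is $3\eta$-regular and
$$|g_i(T)-\gamma_{T\setminus\{i\}}(i)|\le\eta\quad\text{for all }i. \tag{12}$$
In particular, $\omega_i\in[1/3,3]$. Moreover,
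$$\begin{aligned}|w_i-\omega_i|&\le\mathbb E\,|\gamma_{T\setminus\{i\}}(i)-\omega_i|\\&\lesssim\eta+\mathbb E|h_i|+n^{-7}\\&\lesssim\eta,\end{aligned}$$
where the first step uses the fixed-point equation, the second uses (12) and the first claim of Lemma 3.3, and the third uses its second claim. Lemma 4.1, with $O(\eta)$ in place of $\eta$, gives (2) and (3).

Finally, for a good pair, Fact 2.1(b) shows that $g_i(T)$ and $g_j(T)$ are within $O(\eta)$ of $\gamma_{T\setminus\{i,j\}}(i)$ and $\gamma_{T\setminus\{i,j\}}(j)$, respectively. By (12),
$$|\gamma_{T\setminus\{i\}}(i)-\gamma_{T\setminus\{j\}}(j)|\le\beta+O(\eta).$$
Averaging over $T$ gives $|w_i-w_j|\le\beta+O(\eta)$. ∎

**Proof of Theorem 1.4.** By Lemmas 3.5 and 3.6, all three sketches are $\eta$-residually incoherent with $\eta=\Theta(\sqrt{L/m})$. This $\eta$ is admissible, and $\eta L\lesssim C^{-1/2}\epsilon/\sqrt d$.

Apply Theorem 1.3 with $\lambda=0$. Since $w\in[1/2,2]^n$ and $x_w$ minimizes the weighted residual, (2) gives
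$$|\langle a,x'-x_w\rangle|\lesssim\eta L\,\|a\|_2\,\|Ax^*-b\|_2\,\|A^\dagger\|. \tag{13}$$
Let $U_0$ be an orthonormal basis for the range of $A$. Since $U_0^\top(b-Ax^*)=0$,
$$A(x_w-x^*)=U_0(U_0^\top WU_0)^{-1}U_0^\top(W-w_1I)(b-Ax^*).$$
Hence
$$\|x_w-x^*\|_2\lesssim(\beta+\eta)\,\|Ax^*-b\|_2\,\|A^\dagger\|. \tag{14}$$
For the permuted SRHT and the SRCT we have $\beta=0$, which proves part 3. For the SRHT, (9) gives $\beta\lesssim d^2/m^2+\eta$. With (13) and (14), this proves part 1 and the first half of part 2.

It remains to prove the lower bound. Its range of $m$ is empty unless $d$ is large. Choose subgroups $V\subset V'$ with $d/2<|V|\le d$ and $|V'|=2|V|$. Choose $T$ and $j$ with
$$V\setminus\{0\}\subseteq T\subseteq V'\setminus\{0\},\qquad|T|=d-1,\qquad j\notin V'.$$
Then $N_j=0$, while $N_0\ge(|V|-1)(|V|-2)\ge d^2/5$. By (9),
$$\gamma_T(j)-\gamma_T(0)\ge\frac{0.98N_0-0.04\,d^2}{m^2}-O(n^{-5})\ge\frac{0.15\,d^2}{m^2}.$$

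Consider the second test problem for $T$, $0$ and $j$. The denominator in Fact 2.1(c) is at most $4$. So with probability at least $1-\delta_0$,
$$|x'_d-x^*_d|\ge\frac14\Big(\frac{0.15\,d^2}{m^2}-2\eta\Big).$$
If $m\le c'd^{5/4}/\sqrt\epsilon$, then $d^2/m^2\ge c'^{-2}\epsilon/\sqrt d$. For small $c'$, the right side exceeds $\epsilon/\sqrt d$. ∎

**Remark 4.2 (The logarithm in Theorem 1.1 is necessary).** Let $S=\Phi D$ with $\Phi^\top\Phi=(1-\eta)I+\eta\mathbf 1\mathbf 1^\top$. Every residual Gram matrix of $\Phi$ has the form $(1-\eta)I+\eta_T\mathbf 1\mathbf 1^\top$ with $0\le\eta_T\le\eta$. So $S$ always passes every test at level $\eta$.

Take $d=1$, $\delta=1/n$ and $n$ even. Let $A$ and $b$ be the normalized indicator vectors of the two halves of $[n]$. Then
$$x^*=0,\qquad x'=\frac{\eta ZZ'}{1-\eta+\eta Z^2},$$
where $Z$ and $Z'$ are independent normalized sums of $n/2$ signs. Both lie in $[\frac12\sqrt{\log n},\sqrt{\log n}]$ with probability $n^{-1/4-o(1)}>\delta$. On that event, $x'\gtrsim\eta L$.

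## 5 Conclusion

For a randomly signed sketch, the error of sketch-and-solve has two sources. The first is a fluctuation, controlled by the inner products of residual columns and the concentration of their norms. The second is a reweighting of the data, caused by unequal residual norms. Both can be detected on problems that differ from a coordinate subspace in only two coordinates.

For the SRHT, the reweighting comes from additive relations among column indices and has worst-case size $\Theta(d^2/m^2)$. A random permutation removes it.

Three questions remain open here. We have not optimized the factor $L^3$ in Theorem 1.4. Our SRCT bound needs $n\ge m^4$, so shorter inputs must be padded with zeros. Finally, the tensor sketches of [SYYZ23] use signs of the form $D_1\otimes D_2$, so they are not sign-symmetric in our sense and are not covered.
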